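# Irrelevant covariates in semiparametric quantile model averaging: limiting weights, exact risk and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric quantile model averaging fits a local linear quantile regression on each covariate, then combines the fits with weights estimated from the same sample. We determine what this procedure does with covariates that are pure noise. Their fits leak the side of a marginal quantile on which each training response lies. At a common quantile level, $p$ such covariates act as one artificial covariate that reveals this sign through Gaussian noise, with signal-to-noise ratio proportional to $p/(nh)$, where $h$ is the bandwidth. We obtain the limiting weights and prediction risk for $p$ up to $n^{1-c}$. With the usual kernels, the noise weights have an explicit nonzero limit, and in additive location models the predictor is consistent if and only if $p=o(nh)$. We also find the exact penalty at which a Schwarz criterion switches from keeping almost all the noise to discarding almost all of it. A kernel that vanishes at the origin restores consistency throughout the range.

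## 1. Introduction

When a response is predicted from many covariates, a full nonparametric fit is out of reach, but one-dimensional fits are easy to compute. Li et al. (2015) proposed predicting a conditional mean by an affine combination of marginal kernel regressions, and Chen et al. (2018) added screening and penalization. Tu et al. (2018) developed the quantile version, in which each marginal fit may have its own quantile level. De Gooijer and Zerom (2019) studied a related method for prediction and predictor selection.

These methods are meant for problems in which most covariates are useless. What weight does a useless covariate receive? If it is independent of the response, its marginal quantile function is constant. Its weight is then confounded with the intercept, so the population problem gives no answer. Theorem 2 of Tu et al. (2018) does not cover this case, because two such covariates make the Gram matrix in their condition (C6) singular. That theorem also requires $np\{h^2+(nh)^{-1/2}\}\to0$, which no bandwidth satisfies. Their simulations include such covariates and take zero as the correct weight.

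The danger of reusing fitted values is familiar from stacking (Wolpert, 1992; Breiman, 1996) and target encoding (Prokhorenkova et al., 2018). Cattaneo and Jansson (2018) and Cattaneo et al. (2019) calculate leave-in biases for two-step estimators of a fixed-dimensional parameter. Chatterjee et al. (2025) prove support recovery for a lasso on univariate linear fits, and note that their theory does not distinguish in-sample from leave-one-out fits. To our knowledge, the weights and risk produced by many in-sample nonparametric fits have not been determined.

This paper makes four contributions. (1) We approximate the training loss and the prediction risk uniformly over all weights, without assuming correct specification. (2) We deduce the limiting weights and risk when $p/(nh)$ tends to zero, a constant or infinity. (3) We identify the dimension threshold for consistency and a change of kernel that removes it. (4) We find the critical penalty for selection by a Schwarz criterion.

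The main difficulty is the remainder in the Bahadur representation. Its uniform bound is $(nh)^{-3/4}$ up to logarithms (Kong et al., 2010; Guerre and Sabbah, 2012). Adding these bounds over covariates requires $p\ll(nh)^{1/2}$, far below the threshold. Mammen et al. (2019) go beyond the uniform bound for moments of a single local constant fit. We need joint control of many fits at their own design points, which we obtain from exchangeability and a counting argument.

Section 2 describes the procedure and Section 3 states the results. Section 4 evaluates the limits in examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model approximation and estimation method

Let $(Y_i,S_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,S,X)$. The vector $S\in[0,1]^s$ holds the informative covariates and $X\in[0,1]^p$ the irrelevant ones. The procedure does not know which are which. The target level is $\tau\in(0,1)$. Write $\psi_t(y)=t-I(y<0)$ and $\rho_t(y)=y\psi_t(y)$, and put
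$$N=nh,\qquad \gamma=p/N .$$

In the first step, $\hat m_j(x)$ is the first coordinate of the minimizer of
$$\sum_{i=1}^n\rho_{\tau_j}\{Y_i-\beta_1-\beta_2(X_{ij}-x)\}\,K\{(X_{ij}-x)/h\}.\tag{1}$$
We take the lexicographically smallest minimizer, or zero if there is none. The same construction, at a fixed level, gives an estimate $\hat\mu_k$ of the marginal quantile function $\mu_k$ of $Y$ given $S_k$.

In the second step, a weight vector $w$ defines the predictor
$$\hat m_w(S,X)=w_0+\sum_{k=1}^s w_k'\hat\mu_k(S_k)+\sum_{j=1}^pw_j\hat m_j(X_j).$$
Its training loss and its risk on a new observation are
$$L_n(w)=\frac1n\sum_i\rho_\tau\{Y_i-\hat m_w(S_i,X_i)\},\qquad R_n(w)=\mathbb E[\rho_\tau\{Y-\hat m_w(S,X)\}\mid\text{data}].$$
Throughout, $\hat w$ is any estimator satisfying
$$L_n(\hat w)\le\inf_wL_n(w)+o_p(\min\{\gamma,1\}).\tag{2}$$

Tu et al. (2018) choose among SCAD fits by a modified Schwarz criterion. More generally, take any data-dependent list of candidates $w$, each with a penalty value $P\ge0$ and with $df$ nonzero weights, and minimize
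$$\mathrm{MSIC}=\log\{L_n(w)+P\}+df\,C_n\log n/(2n).\tag{3}$$
Suppose the list includes the unpenalized fit and $C_n\le\log p$. Comparison with that fit shows that the selected candidate has loss within $O_p(p\log^2n/n)$ of the minimum. It therefore satisfies (2) under the conditions below.

It is convenient to standardize. Let $q_t$ be the $t$th quantile of $Y$, $f_Y$ its density, $g_j$ the density of $X_j$, and $\nu_0=\int K^2$. Set
$$\sigma_j=\frac{\{\nu_0\tau_j(1-\tau_j)/N\}^{1/2}}{f_Y(q_{\tau_j})},\qquad Z_j=\frac{\hat m_j-\int\hat m_jg_j}{\sigma_j},\qquad v_j=\sigma_jw_j .$$
Let $M=(1,\mu_1(S_1),\dots,\mu_s(S_s))^T$, and define $\hat M$ in the same way from the $\hat\mu_k$. Then
$$\hat m_w=a^T\hat M+\sum_jv_jZ_j(X_j),\qquad a=\Big(w_0+\sum_jw_j\int\hat m_jg_j,\ w_1',\dots,w_s'\Big)^T .$$
We use $w$ and $(a,v)$ interchangeably.

## 3. The theoretical results

The following conditions are assumed throughout. Here $c$ and $C$ are positive constants.

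(C1) The variables $X_1,\dots,X_p$ are mutually independent and independent of $(Y,S)$. Each $X_j$ and each $S_k$ has a $C$-Lipschitz density on $[0,1]$ with values in $[c,C]$.

(C2) The law of $(Y,S)$ is fixed, $s\ge0$, and $\mathbb E|Y|<\infty$. The conditional density $f(y\mid S)$ is positive, bounded by $C$, and $C$-Lipschitz in $y$. Each $\mu_k$ has a bounded second derivative, and the density of $Y$ given $S_k=x$ is at least $c$ at $\mu_k(x)$. The matrix $\mathbb EMM^T$ is nonsingular.

(C3) The kernel $K$ is a symmetric probability density that is a polynomial on $[-1,1]$ and zero elsewhere.

(C4) We have $h\asymp n^{-\alpha}$ for some $\alpha\in[1/5,1/3]$, and $n^c\le p\le n^{1-c}$.

(C5) The levels $\tau_j$ lie in a fixed finite set $\mathcal T\subset(0,1)$. Level $t$ is used $p_t$ times, and $p_t/p\to\pi_t>0$.

Let $a_o$ be the unique minimizer of $R(a)=\mathbb E\rho_\tau(Y-a^TM)$. Put $R_o=R(a_o)$ and $\eta=Y-a_o^TM$, and let $f_o$ be the density of $\eta$ at zero. Define
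$$\kappa=\frac{K(0)}{\sqrt{\nu_0}},\qquad e_t(y)=\frac{\psi_t(y-q_t)}{\sqrt{t(1-t)}},\qquad \varrho_t=\mathbb E\psi_\tau(\eta)e_t(Y)=\frac{\mathbb P(\eta<0,\,Y<q_t)-\tau t}{\sqrt{t(1-t)}} .$$
If $a_o^TM$ is the true conditional quantile, then $\varrho_t>0$. Indeed, with $F(\cdot\mid S)$ the conditional distribution function of $Y$,
$$\mathbb P(\eta<0,Y<q_t\mid S)=\min\{\tau,F(q_t\mid S)\}>\tau F(q_t\mid S).$$

All variables denoted by $G$, with or without a subscript, are independent standard normals, independent of everything else. Put
$$\zeta(v)=\sum_jv_jG_j\,g_j(X_j)^{-1/2}.$$
This variable has mean zero and variance $\|v\|^2$.

**Theorem 1.** Uniformly over $(a,v)\in\mathbb R^{s+1}\times\mathbb R^p$,
$$L_n(a,v)=\mathbb E\rho_\tau\Big\{Y-a^TM-\frac{\kappa}{\sqrt N}\sum_jv_je_{\tau_j}(Y)-\zeta(v)\Big\}+o_p(1)(1+\|a\|+\|v\|),$$
$$R_n(a,v)=\mathbb E\rho_\tau\{Y-a^TM-\zeta(v)\}+o_p(1)(1+\|a\|+\|v\|).$$

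*Remark 1.* The term involving $e_{\tau_j}(Y)$ is present in training and absent in prediction. For a given $\|v\|$, it is exploited most effectively by equal weights within each level. The leakage thus favours dense solutions.

**Theorem 2.** Suppose $\gamma\to0$, and define
$$w_t^*=\frac{K(0)}{\nu_0}\,\frac{f_Y(q_t)}{f_o}\,\frac{\varrho_t}{\sqrt{t(1-t)}},\qquad c_R=\frac{\kappa^2}{2f_o}\sum_t\pi_t\varrho_t^2 .$$
Then

(i) $p^{-1}\sum_j(\hat w_j-w^*_{\tau_j})^2\to_p0$ and $\|\hat a-a_o\|^2=o_p(\gamma)$;

(ii) $R_n(\hat w)-R_n(a_o,0)=\{c_R+o_p(1)\}\,p/(nh)$;

(iii) $L_n(\hat w)-L_n(a_o,0)=-\{c_R+o_p(1)\}\,p/(nh)$.

*Remark 2.* The noise weights are unidentified in the population, yet their estimates have a deterministic limit, which does not depend on the densities $g_j$. When $c_R>0$, their cost is of order $p/(nh)$, although the second step fits only one coefficient per covariate.

**Theorem 3.** (i) Suppose $\gamma\to\theta\in(0,\infty)$. Define artificial covariates
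$$W_t=\kappa\sqrt{\theta\pi_t}\,e_t(Y)+G_t,\qquad t\in\mathcal T,$$
and let $(a_\theta,b_\theta)$ be the unique minimizer of $\mathbb E\rho_\tau(Y-a^TM-b^TW)$. Then $\hat a\to_pa_\theta$,
$$\frac1p\sum_t\sum_{j:\tau_j=t}\Big(\hat w_j-\frac{b_{\theta,t}f_Y(q_t)}{\sqrt{\theta\pi_t\nu_0t(1-t)}}\Big)^2\to_p0,$$
and
$$R_n(\hat w)\to_p\mathbb E\rho_\tau(Y-a_\theta^TM-\|b_\theta\|G).$$
This limit exceeds $R_o$ if and only if $\kappa\varrho_t\ne0$ for some $t$.

(ii) Suppose $\gamma\to\infty$ and $K(0)>0$. Let $\mathcal A_\infty$ be the set of $a$-components of the minimizers of
$$\mathbb E\rho_\tau\Big\{Y-a^TM-\sum_tb_te_t(Y)\Big\}.\tag{4}$$
This set is nonempty and compact. Moreover $\operatorname{dist}(\hat a,\mathcal A_\infty)\to_p0$, $\|\hat v\|\to_p0$, and $R_n(\hat w)=R(\hat a)+o_p(1)$.

(iii) If $K(0)=0$, then $\hat a\to_pa_o$ and $R_n(\hat w)\to_pR_o$ for every sequence $p$ allowed by (C4).

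**Corollary 1.** Let $Y=\sum_{k=1}^s\phi_k(S_k)+\varepsilon$, where $s\ge1$ and $S_1,\dots,S_s,\varepsilon$ are independent. Suppose $\mathcal T$ has one element and $K(0)>0$. Then $R_o$ is the Bayes risk, and
$$R_n(\hat w)\to_pR_o\quad\text{if and only if}\quad p/(nh)\to0 .$$

*Remark 3.* For $h\asymp n^{-1/5}$ the threshold is $p\asymp n^{4/5}$. Beyond it, the irrelevant covariates add no variance to the prediction, but they distort the coefficient vector $a$. Theorem 3(iii) gives a remedy without sample splitting, for example $K(u)=\frac{15}4u^2(1-u^2)_+$. Kernels vanishing at zero have been used for a related purpose in bandwidth selection with correlated errors (De Brabanter et al., 2011).

**Theorem 4.** Suppose $\mathcal T=\{t\}$, $\gamma\to0$ and $hC_n\log n\to\omega\in[0,\infty)$. Let $\hat p$ be the number of irrelevant covariates retained by (3), and put
$$\omega^*=\kappa^2\varrho_t^2/(f_oR_o).$$

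(i) If $\omega<\omega^*$ and the list contains the unpenalized fit, with $P=0$, then $\hat p/p\to_p1$.

(ii) If $\omega>\omega^*$ and the list contains the minimizer of $L_n(a,0)$, with $P=o_p(\gamma)$, then $\hat p/p\to_p0$.

*Remark 4.* Both choices discussed by Tu et al. (2018), $C_n=1$ and $C_n=\log p$, give $\omega=0$. To reject the noise, the factor $C_n\log n$ must be of order at least $1/h$.

## 4. Numerical illustrations

The values below are calculated from the limit formulas, using the Epanechnikov kernel. No simulations are reported.

**Example 1.** Let $s=0$ and $\tau_j=\tau$ for all $j$. When $p=o(nh)$, the limiting noise weight is
$$w^*_\tau=K(0)/\nu_0=5/4,$$
whatever the level and the law of $Y$.

When $p/(nh)\to\infty$, problem (4) fits separate $\tau$th quantiles on $\{Y<q_\tau\}$ and $\{Y\ge q_\tau\}$. Since $e_\tau(Y)$ is centred, the prediction converges to
$$\tau q_{\tau^2}+(1-\tau)q_{2\tau-\tau^2}.$$
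For standard normal $Y$ and $\tau=0.9$, this equals $1.023$ instead of $1.282$. The coverage is $0.847$.

**Example 2.** Spreading the levels leaks more of the response. Take $\mathcal T=\{1/d,\dots,(d-1)/d\}$ in Theorem 3(ii), and then let $d\to\infty$. Step functions on these bands approximate $Y$ in $L_1$, so the residual of every minimizer of (4) tends to zero in $L_1$.

Subtracting the conditional mean of the residual given $Y$ shows that $\mathbb E|a^T\{M-\mathbb E(M\mid Y)\}|\to0$. This is a norm on the slopes, because by (C2) the law of $(S,Y)$ is equivalent to the product of its marginals. Taking the mean of the residual then gives
$$\mathcal A_\infty\to\{(\mathbb EY,0,\dots,0)^T\}.$$
In this iterated limit, the quantile predictor ignores every informative covariate and returns the unconditional mean, for every $\tau$.

**Example 3.** In Example 1, take $Y$ standard normal and $\tau=1/2$. Then $\omega^*=15\pi/32\approx1.47$. With $h=n^{-1/5}$ and $p=\sqrt n$, the quantity $hC_n\log n$ falls below $\omega^*$ near $n=10^4$ if $C_n=1$, but only near $n=10^{12}$ if $C_n=\log p$. Theorem 4 is therefore compatible with the good selection reported by Tu et al. (2018) for a few hundred observations.

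## 5. Conclusion

In marginal quantile model averaging, irrelevant covariates jointly reveal one sign of the training response for each quantile level in use. This determines their weights, their cost in risk, the threshold $p\asymp nh$, and the penalty needed to reject them.

The results assume mutually independent irrelevant covariates, finitely many informative ones, and a common deterministic bandwidth. They describe the noise weights in mean square, and so allow $o(p)$ exceptions. Dependent noise covariates, data-driven bandwidths and the case $p\asymp n$ are not covered.

## Appendix

An event is *overwhelming* if its complement has probability $O(n^{-d})$ for every $d$. We write $U\lesssim V$ if, for some $C$, the event $|U|\le V\log^Cn$ is overwhelming, uniformly in the suppressed indices. Such bounds survive maxima over polynomially many indices.

By (C4), the quantities $h$, $1/p$, $p/n$ and $1/N$ are polynomially small, and $n\le CN^{3/2}$. Let $\mathcal F$ be generated by all the $(Y_i,S_i)$. We use four standard facts.

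**(F1)** Suppose a uniformly bounded class of functions has $L_2(Q)$ covering numbers at most $(C/\epsilon)^C$ for all $Q$, and second moments at most $\sigma^2$. Then $\sup_f|(\mathbb P_n-\mathbb P)f|\lesssim\sigma n^{-1/2}+n^{-1}$. This combines Corollary 5.1 of Chernozhukov et al. (2014) with the inequality of Bousquet (2002).

**(F2)** Suppose an $n\times p$ matrix $A$, with $p\le n$, has independent columns given $\mathcal F$. If $\mathbb E(A_jA_j^T\mid\mathcal F)\preceq C\epsilon^2I$ and $A_{ij}\lesssim\epsilon$, then $\|A\|_{op}\lesssim\epsilon\sqrt n$. This is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied after replacing overlarge columns by zero.

**(F3)** Let $(\eta_i,V_i)$, $i\le m$, be i.i.d., and let $\phi(\eta,\cdot)$ be 1-Lipschitz and zero at zero. With independent random signs $\epsilon_i$,
$$\mathbb E\sup_{\|u\|\le r}|(\mathbb P_m-\mathbb P)\phi(\eta,u^TV)|\le4r\,\mathbb E\Big\|m^{-1}\sum_i\epsilon_iV_i\Big\|.$$
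This is symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12).

**(F4)** If a class of sets picks out at most $\mathcal S$ subsets of any $m$ points, then $\mathbb P(\sup|\mathbb P_m-\mathbb P|>\epsilon)\le8\mathcal Se^{-m\epsilon^2/32}$ (Devroye et al., 1996, Theorem 12.5).

For one irrelevant covariate, drop the index $j$. Write $t$ for its level, and put $f=f_Y(q_t)$, $\varepsilon_i=Y_i-q_t$ and $\psi_i=\psi_t(\varepsilon_i)$. Define
$$z_x(y)=(1,(y-x)/h)^T,\qquad K_x(y)=K\{(y-x)/h\},$$
$$\Omega_x=h^{-1}\int K_xz_xz_x^Tg,\qquad H(x,y)=[\Omega_x^{-1}z_x(y)]_1K_x(y).$$
The eigenvalues of $\Omega_x$ lie in $[c,C]$ for all $x\in[0,1]$. After centring and rescaling, (1) becomes
$$\Phi_x(\beta)=N^{-1}\sum_iK_x(X_i)\rho_t\{\varepsilon_i-z_x(X_i)^T\beta\}.$$

The first lemma is the usual Bahadur representation. We include a proof that covers the boundary.

**Lemma 1.** We have $\|\hat\mu_k-\mu_k\|_\infty\lesssim N^{-1/2}$. For some $\delta=N^{-1/2}\log^Cn$, with overwhelming probability all minimizers of all the $\Phi_x$ have norm at most $\delta$. Moreover,
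$$\hat m(x)=q_t+\frac1{Nf}\sum_iH(x,X_i)\psi_i+N^{-1/2}r(x),\qquad\|r\|_\infty\lesssim N^{-1/4}.$$

**Proof of Lemma 1.** Let
$$U_x(\beta)=N^{-1}\sum_iK_x(X_i)z_x(X_i)\psi_t\{\varepsilon_i-z_x(X_i)^T\beta\},$$
so that $-U_x$ is a subgradient of $\Phi_x$. We have $\mathbb EU_x(\beta)=-f\Omega_x\beta+O(\|\beta\|^2)$. The summands are bounded products of polynomials with indicators of intervals and half-planes, so (F1) applies. It gives $\sup_{x,\beta}\|U_x-\mathbb EU_x\|\lesssim N^{-1/2}$.

If the exponent in $\delta$ is large enough, then $\beta^TU_x(\beta)<0$ whenever $\|\beta\|=\delta$. Convexity places all minimizers in the ball of radius $\delta$.

For $S_k$, replace $\varepsilon_i$ by the residual from the tangent to $\mu_k$ at $x$. The matrix $f\Omega_x$ is replaced by another uniformly positive definite matrix, and the mean acquires a term $O(h^2)=O(N^{-1/2})$. The same argument proves the first assertion.

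For $\|\beta\|\le\delta$, the summands of $N\{U_x(\beta)-U_x(0)\}$ have second moment $O(h\delta)$. By (F1),
$$\sup_{x,\|\beta\|\le\delta}\|U_x(\beta)-U_x(0)+f\Omega_x\beta\|\lesssim N^{-3/4}.$$
Almost surely no three points $(X_i,\varepsilon_i)$ are collinear, so $\|U_x\|\le C/N$ at a minimizer. The expansion follows. $\square$

Fix $r_n=N^{-1/4}\log^Cn$ such that $\|r\|_\infty\le r_n$ is overwhelming. The next lemma is the main step. It begins by reducing distant observations to their signs, a device used for computation by Portnoy and Koenker (1997).

**Lemma 2.** There is a vector $r^\circ\in\mathbb R^n$, determined by $\mathcal F$ and this covariate's observations, such that $|r_i^\circ|\le2r_n$,
$$\mathbb E(r^\circ r^{\circ T}\mid\mathcal F)\preceq8r_n^2I,\qquad\text{and}\qquad \frac1n\sum_i\Big|r(X_i)-\int rg-r_i^\circ\Big|\lesssim N^{-3/4}.$$

**Proof of Lemma 2.** *Step 1: a symmetric version of the remainder.* Let $I_+=\{i:\varepsilon_i>3\delta\}$ and $I_-=\{i:\varepsilon_i<-3\delta\}$, and let $I_0$ contain the other indices. Then $|I_0|\lesssim nN^{-1/2}$, and $|I_\pm|\ge cn$ with overwhelming probability. On $\|\beta\|\le2\delta$, the function $N\Phi_x$ differs by a constant from the convex function
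$$\tilde\Phi_x(\beta)=\sum_{i\in I_0}K_x(X_i)\rho_t\{\varepsilon_i-z_x(X_i)^T\beta\}-\beta^T\sum_{i\notin I_0}\psi_iK_x(X_i)z_x(X_i).$$
On the event of Lemma 1, the two functions therefore have the same compact set of minimizers. Its lexicographically smallest point is a vertex, and so represents a line through two observations in $I_0$.

On the whole sample space, let $\tilde\beta(x)$ minimize $\tilde\Phi_x$ among these finitely many lines, with ties broken lexicographically. Set $\tilde\beta=0$ if $|I_0|<2$. Let $\tilde r(x)$ be the truncation to $[-r_n,r_n]$ of
$$\sqrt N\,[\tilde\beta(x)-(f\Omega_x)^{-1}U_x(0)]_1 .$$
Then $\tilde r=r$ with overwhelming probability. Since $\psi_i$ is constant on each of $I_+$ and $I_-$, the function $\tilde r$ is unchanged when the $X_i$ are permuted within either set.

For $i\in I_\pm$, let $r_i^\circ$ be $\tilde r(X_i)$ minus its average over that set. Put $r_i^\circ=0$ on $I_0$. Given $\mathcal F$, this vector is exchangeable within each of $I_\pm$ and sums to zero on each. The cross block of its second-moment matrix is constant with zero row sums, so it vanishes. Each diagonal block is a multiple of the centring projection, and the multiple is at most $8r_n^2$.

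*Step 2: the two averages.* The indices in $I_0$ contribute at most $2r_n|I_0|/n\lesssim N^{-3/4}$ to the sum in the lemma. It remains to show that, for $I=I_+$ and $I=I_-$,
$$\sum_{i\in I}\tilde r(X_i)-|I|\int\tilde rg\lesssim nr_nN^{-1/2}.\tag{A.1}$$

Partition $[0,1]$ into intervals with lengths in $[h/2,h]$. Fix one interval $J$, and let $I_J=\{i\in I:X_i\in J\}$. Condition on $\mathcal F$, on $I_J$, and on all $X_i$ with $i\notin I_J$. The remaining points are i.i.d. from $g$ restricted to $J$.

For $x\in J$, all these points lie in the kernel window. By (C3), their contributions to $\tilde\Phi_x$ and $U_x(0)$ are affine functions of
$$T=\Big(\sum_{i\in I_J}X_i^l\Big)_{1\le l\le d},\qquad d=\deg K+1 .$$
Thus $\tilde r(x)=\Upsilon(x,T)$ on $J$, where the function $\Upsilon$ is fixed by the conditioning.

Fix $x$ and let $|y|<r_n$. Whether $\Upsilon(x,T)>y$ is decided by the signs of at most $n^4$ affine functions of $(T,y)\in\mathbb R^{d+1}$. These compare the objective values of two candidate lines, or compare the remainder of one line with $y$. A collection of $m$ affine functions on $\mathbb R^{d+1}$ has at most $(Cm)^{d+1}$ sign patterns. Hence, as $(T,y)$ varies, the sets $\{x:\Upsilon(x,T)>y\}$ pick out at most $n^C$ subsets of any $n$ points.

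Apply (F4), integrate over $y\in(-r_n,r_n)$, and insert the realized value of $T$. This gives
$$\sum_{i\in I_J}\tilde r(X_i)-|I_J|\frac{\int_J\tilde rg}{\int_Jg}\lesssim r_n\sqrt{|I_J|}.$$
Bernstein's inequality gives $|I_J|-|I|\int_Jg\lesssim\sqrt N$. Each interval therefore contributes $\lesssim r_n\sqrt N$ to the left side of (A.1). There are $O(1/h)$ intervals, which proves (A.1). $\square$

Restore the index $j$ and write $e_{ij}=e_{\tau_j}(Y_i)$. Define
$$\bar H_j(x,y)=(\nu_0N)^{-1/2}\Big\{H_j(x,y)-\int H_j(x',y)g_j(x')dx'\Big\}.$$
Since $\int H_j(x,y)g_j(y)dy=h$, this kernel is centred under $g_j$ in each argument. The kernel $H_j$ is bounded and vanishes for $|x-y|>h$. For $x\in[h,1-h]$ it equals $K_x(y)\{1/g_j(x)+O(h)\}$. It follows that
$$|\bar H_j|\le CN^{-1/2},\qquad\int|\bar H_j(x,y)|dx\le ChN^{-1/2},\qquad\int\bar H_j(x,y)^2g_j(y)dy\le C/n,\tag{A.2}$$
$$\mathbb E\bar H_j(X_j,X_j)=\frac{\kappa+O(h)}{\sqrt N},\qquad n\int\bar H_j(x,y)^2g_j(y)dy=\frac1{g_j(x)}+O(h),\tag{A.3}$$
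where the last relation holds for $x\in[h,1-h]$.

Split the indices into $\lfloor\sqrt{n/p}\rfloor$ deterministic blocks $\mathcal B$, each of size $\asymp\sqrt{np}$. Put
$$\ell_j^{\mathcal B}(x)=\sum_{i\notin\mathcal B}\bar H_j(x,X_{ij})e_{ij},\qquad\xi_{ij}=\ell_j^{\mathcal B}(X_{ij})\quad(i\in\mathcal B).$$
We also allow $\mathcal B=\emptyset$ in the first definition. By Lemma 1, with bounded constants $c_j$,
$$Z_j=\ell_j^\emptyset+c_j\Big(r_j-\int r_jg_j\Big).\tag{A.4}$$

**Lemma 3.** We can write
$$Z_j(X_{ij})=\kappa N^{-1/2}e_{ij}+\xi_{ij}+A_{ij}+B_{ij},$$
where
$$n^{-1/2}\|A\|_{op}\lesssim(p/n)^{1/4}+N^{-1/4},\qquad\max_j\frac1n\sum_i|B_{ij}|\lesssim N^{-1/2}(h+N^{-1/4}).$$
For every $\mathcal F$-measurable $\phi\in[-1,1]^n$, we also have $\mathbb E\|n^{-1}(\xi+A)^T\phi\|^2\le Cp/n$.

**Proof of Lemma 3.** For $i\in\mathcal B$, define
$$A_{ij}=\sum_{l\in\mathcal B\setminus\{i\}}\bar H_j(X_{ij},X_{lj})e_{lj}+e_{ij}\{\bar H_j(X_{ij},X_{ij})-\mathbb E\bar H_j(X_j,X_j)\}+c_jr^\circ_{ij},$$
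and let $B$ be the remainder. The bound on $B$ follows from (A.3), (A.4) and Lemma 2.

Each of the three parts of $A$ has independent columns given $\mathcal F$. Consider the conditional second-moment matrix of a column of the first part. By double centring and (A.2), its diagonal entries are $O(|\mathcal B|/n)$. Its other entries are $O(1/n)$ within a block and zero between blocks. Its norm is therefore $O(\sqrt{p/n})$. Bernstein's inequality, given $\mathcal F$ and $X_{ij}$, shows that the entries of this part are $\lesssim(p/n)^{1/4}+N^{-1/2}$.

The second part has conditionally independent centred entries of size $O(N^{-1/2})$. The third is controlled by Lemma 2. Applying (F2) to each part bounds $\|A\|_{op}$.

Finally, $\xi_{ij}$ plus the first part is the sum over all $l\ne i$. The same calculation, with a single block, shows that each column of $\xi+A$ has conditional second-moment matrix at most $CI$. This proves the last assertion. $\square$

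**Lemma 4.** We have $\|\ell_j^{\mathcal B}\|_\infty\lesssim1$. For a new observation $X$, the Wasserstein distance $W_2$ between the law of $\sum_jv_j\ell_j^{\mathcal B}(X_j)$ given the data and the law of $\zeta(v)$ is $o_p(1)\|v\|$, uniformly in $v$ and $\mathcal B$. The same holds for $\sum_jv_jZ_j(X_j)$.

**Proof of Lemma 4.** The supremum bound follows from (F1), as for $U_x(0)$. Write $\ell=\ell_j^{\mathcal B}$, and let $\phi$ be 1-Lipschitz. By (A.2), changing one observation changes $\int\phi(\ell)g_j$ by at most $ChN^{-1/2}$. The bounded differences inequality gives
$$\int\phi(\ell)g_j-\mathbb E\int\phi(\ell)g_j\lesssim\sqrt h .$$

For $x\in[h,1-h]$, the variable $\ell(x)$ is a sum of independent centred terms of size $O(N^{-1/2})$. Its variance is $1/g_j(x)+o(1)$, by (A.3). The central limit theorem thus gives, uniformly in $j$ and $\mathcal B$,
$$\mathbb E\int\phi(\ell)g_j=\mathbb E\phi\{Gg_j(X_j)^{-1/2}\}+o(1).$$
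Next apply the concentration bound to $\min(y^2,\log^Cn)$, whose Lipschitz constant is a power of $\log n$. The fourth moments of $\ell(x)$ are bounded and $\|\ell\|_\infty\lesssim1$, so $\int\ell^2g_j\to_p1$ uniformly.

The target laws lie in a $W_2$-compact set. Convergence in $W_2$ is determined by second moments and countably many bounded Lipschitz functions. Hence the $W_2$ distance between the laws of $\ell_j^{\mathcal B}(X_j)$ and $G_jg_j(X_j)^{-1/2}$ is $o_p(1)$, uniformly in $j$ and $\mathcal B$.

Couple these variables independently over $j$. The coupling errors are centred, so their variances add, which proves the assertion for weighted sums. The remainders in (A.4) are also independent and centred at a new observation. Their weighted sum has $L_2$ norm $\lesssim N^{-1/4}\|v\|$. $\square$

**Proof of Theorem 1.** Since $\rho_\tau$ is 1-Lipschitz, Lemmas 1 and 4 give the formula for $R_n$.

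In $L_n$, replace $\hat M$ by $M$ and delete $A$ and $B$. By Lemmas 1 and 3, the error is
$$\lesssim N^{-1/2}\|a\|+\{(p/n)^{1/4}+N^{-1/4}+\sqrt\gamma\,(h+N^{-1/4})\}\|v\| .$$
Both coefficients are polynomially small, since $\gamma h^2\le p/n$ and $\gamma N^{-1/2}\le Cp/n$.

Given the data outside $\mathcal B$, the vectors
$$V_i=\big(Y_i,\ M_i,\ (\kappa N^{-1/2}e_{ij}+\xi_{ij})_{j\le p}\big),\qquad i\in\mathcal B,$$
are i.i.d. By (F3), the expected supremum of the centred block average of $\rho_\tau(u^TV_i)$ over $\|u\|\le1$ is at most $o(1)+C\sqrt{p/|\mathcal B|}=o(1)$. The first term uses only $\mathbb E|Y|<\infty$.

Average over the blocks and use the positive homogeneity of $\rho_\tau$, with $u=(1,-a,-v)$. We may then replace each block average by its conditional expectation, at total cost $o_p(1)(1+\|a\|+\|v\|)$. In that expectation, $(\xi_{ij})_j$ is independent of $(Y_i,S_i)$. Lemma 4 completes the proof. $\square$

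**Proof of Theorem 2.** Let $\Sigma=\mathbb E\{f(a_o^TM\mid S)MM^T\}$, which is positive definite, and put
$$Q(u,v)=\tfrac12u^T\Sigma u+\tfrac12f_o\|v\|^2,\qquad v_j^*=\frac{\kappa\varrho_{\tau_j}}{f_o\sqrt N}=\sigma_jw^*_{\tau_j}.$$
Fix $\Lambda$. We show that, uniformly on $\|u\|^2+\|v\|^2\le\Lambda^2\gamma$,
$$L_n(a_o+u,v)-L_n(a_o,0)=Q(u,v)-f_ov^Tv^*+o_p(\gamma),\tag{A.5}$$
$$R_n(a_o+u,v)-R_n(a_o,0)=Q(u,v)+o_p(\gamma).\tag{A.6}$$
We use the identity of Knight (1998), which for $\eta\neq0$ reads
$$\rho_\tau(\eta-d)=\rho_\tau(\eta)-d\psi_\tau(\eta)+\chi(\eta,d),\qquad\chi(\eta,d)=(d\operatorname{sgn}\eta-|\eta|)_+ .$$

*Step 1: expectations.* By (C2),
$$\mathbb E\{\chi(\eta,d)\mid S\}=\tfrac12f(a_o^TM\mid S)d^2+O(d^2\min\{1,|d|\}).$$
The variable $D^G=u^TM+\zeta(v)$ has third absolute moment $O(\gamma^{3/2})$. Suppose a function $D$ of $(S,X)$ can be coupled with $D^G$, keeping $S$ fixed, with $L_2$ error $o(\sqrt\gamma)$. Since $D^2\min\{1,|D|\}\le C\{|D^G|^3+(D-D^G)^2\}$, we obtain
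$$\mathbb E\chi(\eta,D)=Q(u,v)+o(\gamma).\tag{A.7}$$

By Lemmas 1 and 4, this applies to $D=\hat m_w-a_o^TM$. For the linear term, note that $\mathbb E\psi_\tau(\eta)M=0$ and that $Z_j(X_j)$ is centred and independent of $\eta$. Also $u^T(\hat M-M)=o_p(\gamma)$ uniformly. This proves (A.6).

*Step 2: the leading quadratic term.* Let $\Gamma(D)=n^{-1}\sum_i\chi(\eta_i,D_i)$ and $D_i^\circ=u^TM_i+v^T\xi_i$, where $\xi_i=(\xi_{ij})_j$. We claim that
$$\Gamma(D^\circ)=Q(u,v)+o_p(\gamma).\tag{A.8}$$
In each block, condition on the data outside it. Lemma 4 and (A.7) give the required conditional mean. To control the fluctuation, split according to whether $|\eta_i|\le y_n$, where $y_n=\gamma^{1/2}h^{-1/4}$. Note that $p/|\mathcal B|\asymp\sqrt{\gamma h}$.

For the terms with $|\eta_i|\le y_n$, apply (F3) to the vectors $(M_i,\xi_i)I(|\eta_i|\le y_n)$. The expected uniform fluctuation is at most
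$$C\sqrt\gamma\,(py_n/|\mathcal B|)^{1/2}\le C\gamma h^{1/8}.$$

Each other term lies between zero and $(|v^T\xi_i|-y_n/2)_+$. Within the block, the $\xi_{ij}$ are conditionally independent and centred. On an overwhelming event they are bounded by a power of $\log n$. By Hoeffding's inequality, the conditional mean of these terms is then smaller than any power of $n$.

Now combine Hoeffding's inequality with a $1/2$-net of the unit sphere, of size $5^p$, and a union bound over the at most $(2n)^{|I|}$ signed subsets of each size $|I|$. Simultaneously for all $v$ and all $I\subset\mathcal B$,
$$\sum_{i\in I}|v^T\xi_i|\lesssim\|v\|\big(\sqrt{p|I|}+|I|\big).$$
Take $I=\{i\in\mathcal B:|v^T\xi_i|>y_n/2\}$. With overwhelming probability, the sum of the terms under consideration is at most
$$\sqrt{\gamma p|I|}\,\log^Cn-y_n|I|/4\le(\gamma p/y_n)\log^{2C}n .$$
After division by $|\mathcal B|$, this is $\lesssim\gamma h^{3/4}$. Averaging over the blocks proves (A.8).

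*Step 3: the approximation errors.* The actual vector $D_i=\hat m_w(S_i,X_i)-a_o^TM_i$ equals $D^\circ+\Delta$, where $\Delta=Av+Bv+\Delta'$ and
$$\Delta_i'=\kappa N^{-1/2}\sum_jv_je_{ij}+(a_o+u)^T(\hat M_i-M_i).$$
Lemmas 1 and 3 give
$$n^{-1/2}\|Av\|\lesssim\gamma^{3/4}(h^{1/4}+p^{-1/4}),\qquad n^{-1}\|Bv\|_1=o_p(\gamma),\qquad\|\Delta'\|_\infty=o_p(\sqrt\gamma).$$
The fraction of indices with $|\eta_i|\le\sqrt\gamma$ is $O_p(\sqrt\gamma)$. We also have
$$\chi(\eta,d)\le|d|I(|\eta|\le|d|)\le|d|I(|\eta|\le\sqrt\gamma)+d^2/\sqrt\gamma .$$
Apply the first inequality to $Bv$ and $\Delta'$. Apply the second, with Cauchy–Schwarz, to $Av$. By convexity, $\Gamma(\lambda\Delta)=o_p(\gamma)$ for every fixed real $\lambda$.

For $0<\epsilon<1$, convexity also gives
$$\Gamma(D)\le(1-\epsilon)\Gamma\{D^\circ/(1-\epsilon)\}+\epsilon\Gamma(\Delta/\epsilon),$$
$$\Gamma\{(1-\epsilon)D^\circ\}\le(1-\epsilon)\Gamma(D)+\epsilon\Gamma\{-(1-\epsilon)\Delta/\epsilon\}.$$
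Use (A.8) and let $\epsilon\downarrow0$. It follows that $\Gamma(D)=Q(u,v)+o_p(\gamma)$.

*Step 4: the linear term.* Apply Lemma 3 with $\phi_i=\psi_\tau(\eta_i)$. The vector $\{n^{-1}\sum_i\phi_iZ_j(X_{ij})\}_{j\le p}$ equals $f_ov^*$, up to an error of norm
$$O_p\big\{\sqrt{\gamma/n}+\sqrt{p/n}+\sqrt\gamma\,(h+N^{-1/4})\log^Cn\big\}=o_p(\sqrt\gamma).$$
Also $n^{-1}\sum_i\phi_i\hat M_i=o_p(\sqrt\gamma)$. The part of the linear term that does not depend on $(u,v)$ cancels in the difference. This proves (A.5).

*Step 5: minimization.* We use the usual convexity argument (Pollard, 1991). Since $\|v^*\|^2=O(\gamma)$, we can choose $\Lambda$ so that $Q-f_ov^Tv^*\ge\gamma$ on the boundary of the ball. With probability tending to one, $L_n\ge L_n(a_o,0)+\gamma/2$ everywhere outside it. Hence (2) and (A.5) give
$$\|\hat a-a_o\|^2+\|\hat v-v^*\|^2=o_p(\gamma).$$
Since $\sigma_j^2\asymp1/N$, this proves (i). Parts (ii) and (iii) follow from (A.5), (A.6) and $f_o\|v^*\|^2/2=\{c_R+o(1)\}\gamma$. $\square$

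**Proof of Theorem 3.** Let $\Psi_n(a,v)$ be the expectation that approximates $L_n$ in Theorem 1. Given $X$, the variable $\zeta(v)$ is normal with variance
$$V(v)=\sum_jv_j^2/g_j(X_j)\ge c^2\|v\|^2 .$$
For every $y$, the function $\sigma\mapsto\mathbb E\rho_\tau(y-\sigma G)$ is even, and is strictly increasing on $[0,\infty)$.

(i) Put $b_t=p_t^{-1/2}\sum_{j:\tau_j=t}v_j$. Write $v=\bar v(b)+v^\perp$, where $\bar v_j(b)=b_t/\sqrt{p_t}$ when $\tau_j=t$. Then $\|v\|^2=\|b\|^2+\|v^\perp\|^2$.

Since $\mathbb E\{1/g_j(X_j)\}=1$, the variable $V(v)-\|b\|^2-V(v^\perp)$ has mean zero. For bounded $v$ its variance is $O(1/p)$. Define
$$\Psi(a,b,\sigma)=\mathbb E\rho_\tau(Y-a^TM-b^TW-\sigma G).$$
Uniformly on bounded sets,
$$\Psi_n(a,v)\ge\Psi(a,b,c\|v^\perp\|)-o(1),\qquad\Psi_n(a,\bar v(b))=\Psi(a,b,0)+o(1).$$

The regressors $(M,W,G)$ are linearly independent, and $Y$ has a positive density given them. So $\Psi$ is coercive and strictly convex, and its minimizer is $(a_\theta,b_\theta,0)$.

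Fix $\epsilon>0$ and consider the sphere of radius $\epsilon$ about $(a_\theta,\bar v(b_\theta))$. By Theorem 1, with probability tending to one, $L_n$ on this sphere exceeds its value at the centre by a positive constant. Convexity and (2) give $\hat a\to_pa_\theta$ and $\|\hat v-\bar v(b_\theta)\|\to_p0$. Dividing by $\sigma_j$ gives the limit of the weights, and Theorem 1 gives the limit of the risk.

If $b_\theta\ne0$, that limit exceeds $R(a_\theta)\ge R_o$. If $b_\theta=0$, then $a_\theta=a_o$ and the limit is $R_o$. At $(a_o,0,0)$, the gradient of $\Psi$ in $a$ vanishes and its derivative in $b_t$ is $-\kappa\sqrt{\theta\pi_t}\varrho_t$. Thus $b_\theta=0$ exactly when every $\kappa\varrho_t$ is zero.

(ii) Now put $b_t(v)=\kappa N^{-1/2}\sum_{j:\tau_j=t}v_j$, and define
$$\Psi_\infty(a,b,\sigma)=\mathbb E\rho_\tau\Big\{Y-a^TM-\sum_tb_te_t(Y)-\sigma G\Big\}.$$
By (C2), the variables $M$, $e_t(Y)$ and $G$ are linearly independent. Hence
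$$\Psi_n(a,v)\ge\Psi_\infty(a,b(v),c\|v\|)\ge c'(\|a\|+\|b(v)\|+\|v\|)-C .$$
The minimizers of $\Psi_\infty$ form a nonempty compact set, and all of them have $\sigma=0$.

Any fixed $b$ equals $b(v)$ for the vector $v_j=b_t\sqrt N/(\kappa p_t)$, $\tau_j=t$, whose norm tends to zero. Theorem 1 therefore gives $L_n(\hat w)\le\min\Psi_\infty+o_p(1)$. The lower bound above absorbs the error in Theorem 1, and shows that $(\hat a,b(\hat v),c\|\hat v\|)$ is bounded in probability. This vector then minimizes $\Psi_\infty$ up to $o_p(1)$, so it approaches the set of minimizers. The risk formula follows from Theorem 1.

(iii) When $\kappa=0$, repeat the argument of (ii) without the variable $b$. The unique minimizer is $(a,\sigma)=(a_o,0)$. It is attained at $v=0$, so no condition on $\gamma$ is needed. $\square$

**Proof of Corollary 1.** Each $\mu_k$ equals $\phi_k$ plus a constant. Thus $a_o^TM$ is the true conditional quantile, it is nonconstant, and $\eta$ is independent of $S$. In particular $\varrho_t>0$ for the single level $t$.

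Theorem 2 proves sufficiency. For necessity, pass to a subsequence along which $\gamma\to\theta\in(0,\infty]$. Theorem 3(i) covers finite $\theta$. For $\theta=\infty$, it suffices to show that $a_o\notin\mathcal A_\infty$.

Suppose $(a_o,b)$ minimizes (4). The derivative in $b$ at zero is $-\varrho_t<0$, so $b>0$. Let $u_-<0<u_+$ be the two values of $be_t$, let $F_\eta$ be the distribution function of $\eta$, and put $z=q_t-a_o^TM$. Splitting according to whether $\eta<z$ gives
$$\mathbb P\{\eta<be_t(Y)\mid S\}=\Pi(z):=F_\eta(u_-)+F_\eta(u_+)-F_\eta\big(\min\{\max(z,u_-),u_+\}\big).$$

The first-order condition in $a$ is $\mathbb E[M\{\Pi(z)-\tau\}]=0$. Hence $\Pi(z)$ has mean $\tau$ and is uncorrelated with $z$. Since $\Pi$ is nonincreasing, $\Pi(z)=\tau$ almost surely. But $F_\eta$ is strictly increasing and $F_\eta(u_-)<\tau<F_\eta(u_+)$, so $\Pi$ takes the value $\tau$ at only one point. This makes $z$ constant, a contradiction. $\square$

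**Proof of Theorem 4.** Suppose $v$ has $p'$ nonzero coordinates. By (A.5) and Step 5 above, uniformly over all candidates,
$$L_n(a,v)\ge L_n(a_o,0)-\frac{p'\kappa^2\varrho_t^2}{2f_oN}-o_p(\gamma).$$
Since $L_n(a_o,0)\to_pR_o>0$ and $P\ge0$, every candidate satisfies
$$\mathrm{MSIC}-\log L_n(a_o,0)\ge\frac\gamma2\Big\{(\omega-\omega^*)\frac{p'}p-o_p(1)\Big\}.\tag{A.9}$$

For the unpenalized fit, Theorem 2(iii) bounds the left side above by $\frac\gamma2\{\omega-\omega^*+o_p(1)\}$. When $\omega<\omega^*$, comparison with (A.9) forces $\hat p/p\to_p1$.

For the candidate in (ii), the left side is at most $o_p(\gamma)$. When $\omega>\omega^*$, comparison with (A.9) forces $\hat p/p\to_p0$. $\square$
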